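# A Fused Gaussian Process Bandit for Time-Varying Optimization: Optimal Regret on an Interval and the Suboptimality of UCB and Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying Bayesian optimization tracks the maximum of a Gaussian process that drifts at rate $\epsilon$. Published upper and lower bounds on its per-round regret differ by a power of $\epsilon$. We close this gap on an interval for every Matérn kernel of smoothness $1<\nu<2$, and for additive models built from these kernels in every dimension. Up to logarithmic factors, the optimal regret is $\epsilon^{\alpha(\nu)}$, where

$$\alpha(\nu)=\min\left\{\frac{\nu}{3\nu-1},\ \frac{4-\nu}{6},\ \frac{\nu}{5\nu-4}\right\}.$$

For the Matérn-3/2 kernel, the rate is $\epsilon^{5/12}$. The problem offers only one fidelity, but our algorithm is a multi-fidelity method. It measures slopes at points known to be suboptimal, fuses them into comparisons between good points, and learns only the residual near the maximum. We also prove that GP-UCB with logarithmic confidence levels and Thompson sampling miss the optimal rate by a power of $\epsilon$ throughout this range.

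## 1 Introduction

Many systems must be tuned while they change. The best setting of a process parameter moves as equipment ages, and the best sensor position moves with the environment. Bogunovic et al. (2016) modeled such objectives as an autoregressive sequence of Gaussian processes (GPs) with drift rate $\epsilon$. They showed that regret must grow linearly in time and raised the question of the largest $\alpha$ for which per-round regret $\widetilde O(\epsilon^\alpha)$ is attainable.

The best published upper bound that we know is due to Mandl and Kekkonen (2026). Its Matérn exponent is $2\nu/(8\nu+3d)$. They state it for $\nu>2$, and for the Matérn-3/2 kernel on an interval the formula gives $1/5$. The lower bound of Bogunovic et al., proved for smoother kernels, has exponent $1$.

Kernels with $1<\nu<2$ pose a particular difficulty. Their paths have a slope, and drift in that slope moves the maximizer. Measuring a slope to a given accuracy over a distance $R$ takes a number of queries proportional to $R^{-2}$, each with regret about $R^\nu$. Long-range measurements are therefore cheaper, but they are biased for the local slope. This is the trade-off between cost and accuracy found in multi-fidelity optimization.

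We exploit it using the fused GP bandit of Lu et al. (2026). Their method writes the target as a linear link times a low-fidelity function, plus a residual. It queries the low fidelity while its posterior width exceeds a threshold, and charges high-fidelity queries to the residual on a high-value region. We apply this scheme to differences of a single drifting function, with chord slopes as the low fidelities. We prove a regret bound, a matching lower bound for all policies, and a polynomially larger lower bound for the two standard policies.

Section 2 surveys related work. Section 3 presents the method and its guarantees, and Section 4 concludes. All proofs are in the Appendix.

## 2 Literature Survey

### 2.1 Time-Varying Bayesian Optimization

Slivkins and Upfal (2008) studied steady-state regret for finitely many arms with Brownian rewards. Bogunovic et al. (2016) introduced the GP model and the TV-GP-UCB algorithm. Imamura et al. (2020) and Mandl and Kekkonen (2026) sharpened the underlying information-gain bound. These analyses use information gain over the whole domain. Results under deterministic variation budgets, such as Iwazaki and Takeno (2025), concern a different model.

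### 2.2 Multi-Fidelity Surrogates and Fidelity Selection

Autoregressive surrogates go back to Kennedy and O'Hagan (2000). Kandasamy et al. (2019) choose a location first and then select its fidelity by a variance threshold. Lu et al. (2026) combine these ideas with a linear link and bound accumulated widths over arbitrary subsets of rounds. We borrow their design and this subset argument, but rely on none of their theorems. Our telescoping sum over fidelities follows multilevel Monte Carlo (Giles, 2008).

### 2.3 Localized Analysis and Informative Queries

For static objectives, the geometry of the near-optimal set is used by Scarlett (2018), Grill et al. (2018), Iwazaki (2025), and Takeno and Iwazaki (2026). Cai et al. (2021) count rounds with large regret. Querying the most uncertain pair of plausible maximizers comes from dueling bandits (Saha, 2021).

Lattimore and Szepesvári (2017) constructed linear bandits in which optimism and Thompson sampling fail because they neglect informative suboptimal arms. We show that a failure of this kind occurs on average under a standard GP prior and changes the regret exponent.

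## 3 Methodology

### 3.1 Problem Statement

Let $k$ be a unit-variance Matérn kernel on $[0,1]$ with a fixed length scale and smoothness $\nu\in(1,2)$. For independent $g_t\sim\mathcal{GP}(0,k)$, define

$$f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1},\qquad \rho=\sqrt{1-\epsilon}.$$

In round $t$, a policy chooses $x_t$ and observes $y_t=f_t(x_t)+\xi_t$. The noises $\xi_t\sim N(0,\sigma^2)$ are independent, and $\sigma>0$ is fixed. Policies may be randomized and know $k,\sigma,\epsilon$. We write

$$\operatorname{gap}_f(x)=\max f-f(x),\qquad r_t=\operatorname{gap}_{f_t}(x_t),\qquad \bar r=\frac1T\sum_{t=1}^T\mathbb E r_t.$$

Throughout, $T\ge2/\epsilon$, $L=\log(1/\epsilon)$, and $\epsilon$ is sufficiently small. Positive constants $c,C$ do not depend on $\epsilon$ or $T$. The notation $A\lesssim B$ means $A\le L^CB$, and $\alpha=\alpha(\nu)$ is the exponent in the abstract.

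### 3.2 Fused Surrogate for Comparisons

For a power of two $R\le1$, partition $[0,1]$ into dyadic intervals of length $R$. Let $S_R(g,u)$ be the chord slope of $g$ over the interval containing $u$. Put $S_2=0$ and $B_R=S_R-S_{2R}$. We decompose a comparison as

$$g(v)-g(u)=(v-u)S_R(g,u)+D_R(g;u,v),\qquad S_R=\sum_{R\le R'\le1}B_{R'},\tag{1}$$

where the sum runs over powers of two. The components are:

1. *Low-fidelity function:* the slope $S_R$. Each $RB_R$ combines at most three values within $2R$ of $u$, with coefficients in $[-1,1]$ that sum to zero.
2. *Link function:* the known linear factor $v-u$.
3. *Residual function:* the remainder $D_R$.

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For $g\sim\mathcal{GP}(0,k)$, the Matérn spectral density gives $\|g'(x)-g'(y)\|_2\le C|x-y|^{\nu-1}$. Chord slopes are averages of $g'$, so for $|u-v|\le R$,

$$\|B_R(g,u)\|_2\le CR^{\nu-1},\qquad \|D_R(g;u,v)\|_2\le C|u-v|R^{\nu-1}.\tag{2}$$

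These bounds also apply to the innovations. The residual thus drifts more slowly than the comparison, and old observations of it stay useful for longer.

### 3.3 Model Inference

Let $\mu_t$ be the exact posterior mean of $f_t$ before round $t$. Let $s_t(Z)$ be the posterior standard deviation of a linear functional $Z$. The posterior is Gaussian and has the same formulas as if the realized queries had been fixed in advance.

Let $\mathcal G$ be the dyadic grid with mesh in $(\epsilon/2,\epsilon]$. The plausible maximizers are

$$P_t=\{x\in\mathcal G:\ \mu_t(x')-\mu_t(x)\le L\,s_t(f_t(x')-f_t(x))\text{ for all }x'\in\mathcal G\}.$$

This set contains the grid maximizer of $\mu_t$, so it is nonempty.

### 3.4 Acquisition Function

The algorithm works in blocks of three rounds. It selects a comparison and then a fidelity.

**Algorithm 1 (Fused tracking).** For $t=1,4,7,\dots$:

1. Choose $u_t,v_t\in P_t$ maximizing $W_t=s_t(f_t(v_t)-f_t(u_t))$. If $W_t\le\sqrt\epsilon$, go to step 4.
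2. Define the *type* $(w,h)$ as the powers of two with $w<W_t\le2w$ and $h/2<|u_t-v_t|\le h$. Put $H=\max(h,w^{1/\nu})\le1$. Call the type *fused* if
$$H^2\le w\quad\text{and}\quad w^2H^{-\nu}>\epsilon^\alpha.$$
In that case, let $R_0\in[H,1]$ be $(H^2/w)^{1/(2-\nu)}$ rounded up to a power of two.
3. **Low fidelity.** If the type is fused and some power of two $R\in[R_0,1]$ satisfies
$$h\,s_t(B_R(f_t,u_t))>w/L^3,$$
take the largest such $R$. Spend the block querying the points that define $B_R(f_t,u_t)$, and skip step 4.
4. **High fidelity.** Query $u_t,v_t,v_t$.

### 3.5 Regret Analysis

**Theorem 1 (Upper bound).** *Algorithm 1 satisfies $\bar r\lesssim\epsilon^{\alpha(\nu)}$.*

**Theorem 2 (Lower bound).** *Every policy satisfies $\bar r\gtrsim\epsilon^{\alpha(\nu)}$.*

TV-GP-UCB maximizes $\mu_t(x)+\sqrt{\beta_t}\,s_t(f_t(x))$. Thompson sampling maximizes a posterior sample of $f_t$.

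**Theorem 3 (Suboptimality of standard policies).** *Thompson sampling, and TV-GP-UCB with any deterministic schedule $4L\le\beta_t\le L^{O(1)}$, satisfy $\bar r\gtrsim\epsilon^{\alpha'(\nu)}$, where*

$$\alpha'(\nu)=\min\left\{\frac12-\frac{(\nu-1)(\nu+4)}{18\nu},\ \frac{2\nu-1}{8\nu-7}\right\}<\alpha(\nu).$$

**Corollary 4 (Additive models).** *Fix $d$, and let $f_t(x)=\sum_{i=1}^df_t^{(i)}(x_i)$ on $[0,1]^d$, with independent components following the model above. The optimal regret is $\epsilon^{\alpha(\nu)}$ up to logarithmic factors.*

The proofs identify a different dominant cost in each of three regimes.

1. **Learning new locations, $1<\nu\le4/3$.** The exponent is $\nu/(3\nu-1)$. The maximizer keeps entering places whose fine structure has not been sampled enough.
2. **Resolving near ties, $4/3\le\nu\le8/5$.** The exponent is $(4-\nu)/6$. The cost comes from rare periods in which points about $\epsilon^{1/6}$ apart compete.
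3. **Tracking the slope, $8/5\le\nu<2$.** The exponent is $\nu/(5\nu-4)$. The cost is that of keeping the lowest fidelity up to date.

At $\nu=3/2$, the optimal exponent is $5/12$, while Theorem 3 limits the standard policies to $43/108<2/5$.

## 4 Conclusion

Fusing long-range slopes with local residuals gives the optimal regret exponent for time-varying Matérn bandits on an interval when $1<\nu<2$. The resulting policy improves polynomially on UCB and Thompson sampling.

The results are asymptotic in $\epsilon$, assume known hyperparameters, and do not optimize logarithmic factors. We do not claim that $\alpha'$ is the exact exponent of either standard policy. Finding those exponents and adapting to an unknown drift rate are directions for future work.

## Appendix A: Geometry of the High-Value Region

A quantity is *negligible* if it is $O(\epsilon^A)$ for every $A$. Let $g\sim\mathcal{GP}(0,k)$, and let $x_f^*$ denote the leftmost maximizer of $f$. We use the following standard facts (Adler and Taylor, 2007; Bogachev, 1998; Kanagawa et al., 2018).

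**Regularity.** Call $g$ *regular* if $|g|,|g'|\le L$ and

$$|g'(x)-g'(y)|\le L\max(|x-y|,\epsilon)^{\nu-1}\quad\text{for all }x,y.$$

At each dyadic scale $\ell\ge\epsilon$, Dudley's bound gives an expected modulus of continuity at most $C\ell^{\nu-1}\sqrt L$ for $g'$. By the Borell–TIS inequality, regularity fails with negligible probability. Also,

$$\|g(x)-g(z)-g'(z)(x-z)\|_2\le C|x-z|^\nu.\tag{3}$$

**Drift.** For $s\ne t$,

$$f_t-f_s=c_{st}g_{st},\qquad g_{st}\sim\mathcal{GP}(0,k),\qquad c_{st}^2=2(1-\rho^{|t-s|})\le2\epsilon|t-s|.\tag{4}$$

**Shifts.** The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+1/2$ on $[0,1]$. It contains all polynomials. For fixed $\varphi\in C_c^\infty(\mathbb R)$ and $\ell\le1$, we have $\|\varphi((\cdot-z)/\ell)\|_{\mathcal H}\le C\ell^{-\nu}$. Every uniform neighborhood of $-(x-1/2)^2\in\mathcal H$ has positive probability, so

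$$\Pr(x_g^*\in[1/4,3/4])\ge c.\tag{5}$$

The Cameron–Martin formula states that $\mathbb E\Phi(g)=\mathbb E[\Phi(g+\psi)e^{-G-\|\psi\|_{\mathcal H}^2/2}]$, where $G$ is a linear functional of $g$ with law $N(0,\|\psi\|_{\mathcal H}^2)$. Splitting on $G\le1$ gives, for $0\le\Phi\le1$ and $\|\psi\|_{\mathcal H}\le1$,

$$\mathbb E\Phi(g+\psi)\le e^2\,\mathbb E\Phi(g)+\exp\!\big(-1/(2\|\psi\|_{\mathcal H}^2)\big).\tag{6}$$

In particular, if the translates $A_i+\psi_i$ are disjoint, then $\sum_i\Pr(g\in A_i)$ is at most $e^2$ plus the sum of the error terms.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The *centers at scale $\ell$* are the points of $\ell\mathbb Z\cap[0,1]$. Split them into four classes, each with spacing $4\ell$.

**Lemma A.1 (Covering).** *For $\Delta\ge\epsilon$, except with negligible probability, $\{\operatorname{gap}_g\le\Delta\}$ is covered by $\lesssim1$ intervals of length $\Delta^{1/\nu}$.*

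*Proof.* Put $\ell=(L^4\Delta)^{1/\nu}$. We may assume $\ell<1$. Fix a class of centers, and call a center active if it is within $\ell$ of the set. Let $N$ count the active centers and put $n=\lceil L^2\rceil$.

For a set $S$ of $n$ centers, let $A_S$ be the set of paths for which all of them are active. Define

$$\psi_S=2\Delta\sum_{z\in S}\chi((\cdot-z)/\ell),\qquad \|\psi_S\|_{\mathcal H}\le CL^{-2}.$$

Suppose $f+\psi_S=\tilde f+\psi_{\tilde S}$ with $f\in A_S$, $\tilde f\in A_{\tilde S}$ and $S\ne\tilde S$. Choose $\Delta$-optimal points $u$ of $f$ and $\tilde u$ of $\tilde f$ within $\ell$ of centers in $S\setminus\tilde S$ and $\tilde S\setminus S$, respectively. Then

$$2\Delta\ge f(\tilde u)-f(u)+\tilde f(u)-\tilde f(\tilde u)=4\Delta,$$

a contradiction. The translates are therefore disjoint.

There are at most $e^{CL^3}$ sets $S$, and each error in (6) is at most $e^{-cL^4}$. Hence $\mathbb E\binom Nn\le9$ and $\Pr(N\ge2n)\le9\cdot2^{-n}$. Combine the four classes and subdivide the intervals. ∎

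Call $a$ a *$(\gamma,\ell)$-peak* of $f$ if $f(x)-f(a)\le\gamma(\ell^\nu+|x-a|^\nu)$ for all $x$. Let $N_1(f)$ count the centers at scale $\ell$ that have a peak within distance $\ell$. Let $N_2(f)$ count those that also have a peak at distance at least $2\ell$.

**Lemma A.2 (Near ties).** *For $\epsilon\le\ell\le1$ and $\epsilon\le\gamma\le L^{-3}$, we have $\mathbb EN_1(g)\le C$ and $\mathbb EN_2(g)\le CL^2\gamma$.*

*Proof.* Define

$$\Psi_z=\sum_{j\ge0:\ 2^j\ell\le1}(8\cdot2^j\ell)^\nu\,\chi\big((\cdot-z)/(2^j\ell)\big),\qquad \|\Psi_z\|_{\mathcal H}\le CL.$$

Suppose $|u-z|\le\ell$ and $|x-z|\ge2\ell$. Every summand is maximal at $u$, and the one with the largest $2^j\ell\le|x-z|/2$ vanishes at $x$. Thus

$$\Psi_z(u)-\Psi_z(x)\ge|x-u|^\nu.\tag{7}$$

Fix a class. Let $A_z$ be the set of paths for which $N_2$ counts $z$. Put $M=\lfloor1/(5L^2\gamma)\rfloor$ and $\psi_{z,j}=L^{-2}(1+j/M)\Psi_z$ for $0\le j<M$. We show that the sets $A_z+\psi_{z,j}$ are disjoint.

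Suppose $f+\psi=\tilde f+\tilde\psi$ for distinct indices $(z,j)$ and $(\tilde z,\tilde j)$. For peaks $a$ of $f$ and $\tilde a$ of $\tilde f$ at distance at least $\ell$, adding the two peak inequalities gives

$$\psi(a)-\psi(\tilde a)+\tilde\psi(\tilde a)-\tilde\psi(a)\le4\gamma|a-\tilde a|^\nu.$$

If $z\ne\tilde z$, take both peaks near their centers. If $z=\tilde z$ and $j>\tilde j$, take $a$ near $z$ and take $\tilde a$ to be the distant peak. In both cases, (7) makes the left side at least $|a-\tilde a|^\nu/(L^2M)\ge5\gamma|a-\tilde a|^\nu$, a contradiction.

The shifts have norm at most $C/L$, so (6) gives $M\sum_z\Pr(g\in A_z)\le C$. For $N_1$, use the same argument with only $j=0$. ∎

## Appendix B: Proof of Theorem 1

The next lemma is deterministic. Fix a query sequence and let $\mathcal O_t$ be the span of $y_1,\dots,y_{t-1}$ in $L^2$, so that $s_t(Z)=\operatorname{dist}(Z,\mathcal O_t)$. Since the lemma holds for every sequence, it applies to the realized one and to any subset of its rounds.

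**Lemma B.1 (Counting).** *Let $t_1<\dots<t_n$. Suppose each $Z_i$ is a combination, with bounded coefficients, of values of $f_{t_i}$ at points queried in a bounded number of consecutive rounds that start at $t_i$ and end before $t_{i+1}$. Suppose that $s_{t_i}(Z_i)>\omega\ge\epsilon$ and*

$$Z_i=o_i+\phi_i+e_i,\qquad o_i\in\mathcal O_{t_i},\quad\|\phi_i\|_2\le C,\quad\|e_i\|_2\le\omega/L,$$

*where all $\phi_i$ lie in one space of dimension at most $6$. Then $n\lesssim\omega^{-2}$.*

*Proof.* If $n\ge1$, then $\omega\le C$. The variable $\rho^{-j}y_{t+j}$ equals $f_t(x_{t+j})$ plus terms involving only $g_{t+1},\dots,g_{t+j}$ and $\xi_{t+j}$. Hence each $Z_i$ is observed as $Z_i+\zeta_i$, where the $\zeta_i$ are mutually independent, centered, and of bounded variance.

Suppose $n\ge m=\lceil L^2/\omega^2\rceil$. In orthonormal coordinates, put $V_i=I+\sum_{j<i}\phi_j\phi_j^\top$. The elliptical potential inequality (Abbasi-Yadkori et al., 2011) gives

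$$\sum_{i\le m}\phi_i^\top V_i^{-1}\phi_i\le C\log\det V_{m+1}\le CL.$$

Choose an index $i$ whose summand is at most $CL/m$. With $\theta=V_i^{-1}\phi_i$ and $a_j=\langle\phi_j,\theta\rangle$,

$$\phi_i=\theta+\sum_{j<i}a_j\phi_j,\qquad\|\theta\|_2^2+\sum_{j<i}a_j^2\le CL/m.$$

Modulo $\mathcal O_{t_i}$, we have $Z_i=\theta+e_i-\sum_{j<i}a_j(\zeta_j+e_j)$. Since $\sum_j|a_j|\le\sqrt{CL}$,

$$s_{t_i}(Z_i)\le C\sqrt{L/m}+(1+\sqrt{CL})\,\omega/L<\omega,$$

a contradiction. ∎

**Windows.** Fix a type $(w,h)$ and $R\in[H,1]$. Define

$$\eta=\frac{w}{L^5H},\qquad\eta_R=\eta R^{1-\nu},\qquad\tau_R=\lceil\eta_R^2/\epsilon\rceil,\qquad\ell_w=(w/L^2)^{1/\nu}.$$

Since $w\le H^\nu$, we have $\eta_R\le L^{-5}$. The horizon is therefore covered by at most $2T/\tau_R$ windows of length $\tau_R$. A block belongs to the window in which it starts.

Fix a window with first round $t_0$. Let $\mathcal E$ be the event that the following hold in the window and the two rounds after it:

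- All $f_t$ and $g_{st}$ are regular.
- All differences $f_t(x)-f_t(x')$ on $\mathcal G$ are within $L$ posterior standard deviations of their posterior means.
- The covering in Lemma A.1 exists for every $f_t$ with $\Delta=11Lw$.

Its complement has negligible probability. By Cauchy–Schwarz, the complement also contributes negligible expected regret per round.

On $\mathcal E$, the grid maximizer of $f_t$ belongs to $P_t$. Consequently, every $a\in P_t$ in a block of this type satisfies

$$\operatorname{gap}_{f_t}(a)\le2LW_t+L\epsilon\le5Lw.\tag{8}$$

Drift within the block adds only $CL\sqrt\epsilon\lesssim w$ to its regret.

**Lemma B.2 (Grouping).** *On $\mathcal E$, the blocks of type $(w,h)$ in the window can be split into $N$ groups, where*

$$\mathbb E[N1_{\mathcal E}]\lesssim R^{1-\nu}wH^{-\nu}.$$

*Within each group, the $u_t$ lie in one interval of length $\ell_w$, and the $v_t$ lie in one interval of length $\ell_w$.*

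*Proof.* Put $\delta_t=f_t-f_{t_0}$. Label a block by $(z,\lambda)$, where $z$ is a center at scale $H/8$ within $H/8$ of $u_t$, and $\lambda\in\eta\mathbb Z$ is nearest to $\delta_t'(z)$. By (4), $|\lambda|\le CL\eta_R$. There are thus at most $CLR^{1-\nu}$ possible values of $\lambda$.

Let $e_t(x)=\delta_t(x)-\lambda x$. Regularity and $\eta_RH^{\nu-1}\le\eta$ give $|e_t'(x)|\le CL\eta\max(1,|x-z|/H)^{\nu-1}$. For $|a-z|\le2H$, it follows that

$$|e_t(x)-e_t(a)|\le CL^{-4}w\,(1+|x-a|^\nu/H^\nu).\tag{9}$$

Put $F_\lambda(x)=f_{t_0}(x)+\lambda x$. By (8) and (9), both $a=u_t$ and $a=v_t$ satisfy

$$F_\lambda(x)-F_\lambda(a)\le6Lw+CL^{-4}w|x-a|^\nu/H^\nu\quad\text{for all }x.$$

Fix $\lambda$. Since $\|\lambda x\|_{\mathcal H}\le C/L$, inequality (6) extends Lemma A.2 to $F_\lambda$. There are two cases.

- If $w\le L^{-5}H^\nu$, then $H=h$ and $|v_t-z|\ge H/4$. Both points are $(384LwH^{-\nu},H/8)$-peaks of $F_\lambda$. At most $N_2(F_\lambda)$ centers occur with this $\lambda$.
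- Otherwise $wH^{-\nu}\gtrsim1$, and $u_t$ is an $(L^{-3},L^5H)$-peak. At most $CL^5N_1(F_\lambda)$ centers occur. If $L^5H>1$, there are only $CL^5$ centers in total.

In both cases, the expected number of centers is $\lesssim wH^{-\nu}$.

If blocks $t,t'$ share a label, then $f_t-f_{t'}=e_t-e_{t'}$ oscillates by at most $w$ within distance $2H$ of $z$. By (8), the points $u_{t'},v_{t'}$ have gap at most $11Lw$ for $f_t$. The covering for this single $f_t$ therefore places all points with this label in $\lesssim1$ intervals of length $\ell_w$. Group the blocks by label and by pair of intervals. ∎

*Proof of Theorem 1.* Blocks with $W_t\le\sqrt\epsilon$ contribute $\lesssim\sqrt\epsilon\le\epsilon^\alpha$ per round, by the first inequality in (8). There are $O(L^2)$ types and $O(L)$ levels, so it suffices to bound each separately.

**Types that are not fused.** Use windows with $R=1$. In a group, take $Z=f_t(v_t)-f_t(u_t)$. Replacing $f_t$ by $f_{t_0}$ changes $Z$ by at most $C\eta h\le Cw/L^5$ in $L^2$. By (3), the result is within $Cw/L^2$ of the span of $f_{t_0}$ and $f'_{t_0}$ at two fixed points.

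Lemma B.1 with $\omega=w$ shows that a group has $\lesssim\min(\tau_1,w^{-2})$ blocks. Each costs $\lesssim w$. By Lemma B.2, the contribution per round is

$$\lesssim\frac{w^2}{H^\nu}\min\left(1,\frac{\epsilon H^2}{w^4}\right).$$

If $w^2H^{-\nu}\le\epsilon^\alpha$, we are done. Otherwise $w<H^2$. Using $\min(1,y)\le y^\alpha$ and $\alpha\le(4-\nu)/6<1/2$, the expression is at most

$$\epsilon^\alpha w^{2-4\alpha}H^{2\alpha-\nu}\le\epsilon^\alpha H^{4-\nu-6\alpha}\le\epsilon^\alpha.$$

**Low-fidelity blocks at level $R$.** Use windows of length $\tau_R$. Take $Z=RB_R(f_t,u_t)$ and $\omega=Rw/(L^3h)$. Since $\ell_w<R$, at most two distinct variables $\phi=RB_R(f_{t_0},u_t)$ occur in a group. By (2) and (4),

$$\|Z-\phi\|_2\le C\eta_RR^\nu=CR\eta\le\omega/L.$$

By Lemma B.1, a group has $\lesssim(h/(Rw))^2$ such blocks.

The mean value theorem, (8), and regularity give $|f_t'(u_t)|\lesssim w/h+H^{\nu-1}$. Each queried point therefore has gap $\lesssim Rw/h+R^\nu$. Since $hRw\le H^{1+\nu}R\le H^2R^\nu$, the cost of a group is

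$$\lesssim H^2R^{\nu-2}/w^2.\tag{10}$$

**High-fidelity blocks of a fused type.** Use windows with $R=R_0$, and decompose $Z=f_t(v_t)-f_t(u_t)$ by (1). No threshold in step 3 was exceeded. Hence $(v_t-u_t)S_R(f_t,u_t)$ is within $Cw/L^2$ of $\mathcal O_t$.

Replacing $f_t$ by $f_{t_0}$ in the residual costs at most $C\eta_RhR^{\nu-1}\le Cw/L^5$. By (3), the resulting residual is within $Cw/L^2$ of a space spanned by four Taylor coefficients and two chord slopes. Lemma B.1 applies with $\omega=w$, so a group costs $\lesssim1/w$. By the definition of $R_0$, the bound (10) holds here too.

**Accumulated regret.** Multiply (10) by the bound in Lemma B.2 and divide by $\tau_R$. Each remaining contribution per round is $\lesssim\epsilon XY$, where

$$X=w^2H^{-\nu}>\epsilon^\alpha,\qquad Y=H^4R^{2\nu-3}w^{-5}.$$

We claim that $XY^\alpha\le1$. If $H=1$, then $w=R=1$ and the claim holds. Otherwise write $w=H^a$ and $R=H^b$. The constraints $H^2\le w\le H^\nu$ and $R_0\le R\le1$ place $(a,b)$ in the triangle with vertices $(\nu,1)$, $(2,0)$ and $(\nu,0)$.

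The exponent of $H$ in $XY^\alpha$ is affine in $(a,b)$. Its values at these vertices are

$$\nu-\alpha(3\nu-1),\qquad4-\nu-6\alpha,\qquad\nu-\alpha(5\nu-4).$$

All three are nonnegative, which proves the claim. Finally, $\epsilon XY\le\epsilon X^{1-1/\alpha}\le\epsilon^\alpha$. ∎

## Appendix C: Proof of Theorem 2

Put $\tilde r_t=\min(r_t,1)$. Fix $t>1/\epsilon$ and a positive integer $\tau\le1/\epsilon$. Write $t_0=t-\tau$ and $F=(f_1,\dots,f_t)$.

**Lemma C.1 (Testing).** *Let the functions $\psi^+,\psi^-,m$ depend only on $f_{t_0}$, with $|\psi^\pm|\le m$ and $\|\psi^\pm\|_{\mathcal H}\le C\sqrt{\epsilon\tau}/L$. Suppose $U=U(F)\in[0,1]$ satisfies*

$$U\le\operatorname{gap}_{f_t+\psi^+}(x)+\operatorname{gap}_{f_t+\psi^-}(x)\quad\text{for all }x.$$

*Let $\mathcal B$ be a fixed measurable set that contains $f_t+\psi^\pm$ whenever $U>0$. With $J=\sigma^{-2}\sum_{t_0<s<t}m(x_s)^2$, every policy satisfies, up to a negligible error,*

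$$\mathbb E[\tilde r_t1\{f_t\in\mathcal B\}]\ge c\,\mathbb E[U(1-32J)].$$

*Proof.* Obtain $F^\pm$ by adding $\theta_s\psi^\pm$ to $f_s$, where $\theta_s=(s-t_0)_+/\tau$. Condition on $F$ and consider the history up to the choice of $x_t$. Its log-likelihood ratio under $F^\pm$ against $F$ is $M^\pm-\langle M^\pm\rangle/2$, where

$$M^\pm=\sigma^{-2}\sum_{s<t}\theta_s\psi^\pm(x_s)\xi_s,\qquad\langle M^\pm\rangle\le J.$$

Stop each martingale just before the running sum in $J$ exceeds $1/16$. Chebyshev's inequality gives $\Pr(M^\pm<-1/2,\ J\le1/16\mid F)\le1/4$. Both likelihood ratios thus exceed $1/e$ with probability at least $1/2-16\,\mathbb E[J\mid F]$.

For a fixed path $F$, let $\Phi(F)$ be the expected value of $\tilde r_t1\{f_t\in\mathcal B\}$. We have shown that

$$\Phi(F^+)+\Phi(F^-)\ge\frac{U}{2e}\big(1-32\,\mathbb E[J\mid F]\big).$$

Given the path up to $t_0$, passing to $F^\pm$ shifts each later innovation by $(\theta_s-\rho\theta_{s-1})\psi^\pm/\sqrt\epsilon$. Since $|\theta_s-\rho\theta_{s-1}|\le2/\tau$, the total squared Cameron–Martin norm is at most $4\|\psi^\pm\|_{\mathcal H}^2/(\epsilon\tau)\le C/L^2$. Apply (6) to the vector of innovations and take expectations. ∎

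**Lemma C.2 (New locations).** *Every policy satisfies $\bar r\gtrsim\epsilon^{\nu/(3\nu-1)}$.*

*Proof.* Take $\tau=\lfloor1/\epsilon\rfloor$ and $H=(\epsilon/L^2)^{1/(3\nu-1)}$. For $z\in H\mathbb Z\cap[0,1]$, let $A_z$ be the event that $f_t$ is regular and

$$x^*:=x_{f_t}^*\in[1/4,3/4]\cap[z-H/2,z+H/2).$$

These events are disjoint and have total probability at least $c$, by (5). Define

$$\psi_z^\pm(x)=\frac{H^\nu}L\,\chi\!\left(\frac{x-z}H\right)\left(1\pm\frac{x-z}{2H}\right),\qquad m_z(x)=H^\nu1\{|x-z|\le2H\}.$$

The shifts have norm at most $C/L$. On $A_z$, both are positive at $x^*$. Hence $f_t+\psi_z^\pm$ belongs to the set $\mathcal B_z$ of functions whose maximizers all lie within $2H$ of $z$. A function belongs to at most five of these sets.

Let $\delta=H(4L^2)^{-1/(\nu-1)}\ge\epsilon$. Since $f_t'(x^*)=0$, we have $f_t(x^*\pm\delta)\ge\max f_t-L\delta^\nu$. Evaluate $f_t+\psi_z^\pm$ at $x^*\pm\delta$ and use $\psi_z^++\psi_z^-\le2H^\nu/L$. At every point, the two gaps then sum to at least

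$$U_0=H^{\nu-1}\delta/L-2L\delta^\nu=H^{\nu-1}\delta/(2L)\gtrsim H^\nu.$$

On $A_z$, the condition $m_z(x_s)>0$ implies $|f_t'(x_s)|\le L(3H)^{\nu-1}$. Given everything through round $s$, the variable $f_t'(x_s)$ is Gaussian with variance at least $c\epsilon(t-s)$. Therefore

$$\sum_z\mathbb E[1_{A_z}J_z]\le CLH^{3\nu-1}\sum_{n=1}^{\tau}(\epsilon n)^{-1/2}\le CLH^{3\nu-1}/\epsilon=C/L.$$

Apply Lemma C.1 with $U=U_01_{A_z}$ and sum over $z$. This gives $\mathbb Er_t\gtrsim H^\nu$ for every $t>1/\epsilon$. These rounds make up at least half of the horizon. ∎

**Lemma C.3 (Hidden slope).** *Let $\bar m=T^{-1}\sum_t\mathbb E\tilde r_t^{2/\nu}$. Fix $p,q$ with*

$$0<p<1,\qquad(\nu-1)p\le q<1/2,\qquad4q+2p\ge1.\tag{11}$$

*Every policy satisfies*

$$\bar r+\epsilon^{5q+p-1}\bar m\gtrsim\epsilon^{2q+(2-\nu)p}.$$

*Proof.* Put $H=\epsilon^p$, $\eta=\epsilon^q/L^A$ and $\tau=\lceil L^2\eta^2/\epsilon\rceil$, where the constant $A>0$ is chosen below. Then $\eta\le H^{\nu-1}$ and $\tau\le\min(1,2L^2\eta^2)/\epsilon$.

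**Growth.** Say that $f$ has *$K$-growth* if $\operatorname{gap}_f(x)\ge|x-x_f^*|^\nu/K$ whenever $|x-x_f^*|\ge KH$.

Suppose $L^4$-growth fails at $x$. Choose $\ell=2^jH$ with $4\ell\le|x-x_f^*|<8\ell$. Both $x$ and $x_f^*$ are $(64L^{-4},\ell)$-peaks, so $N_2(f)\ge1$. Summing Lemma A.2 over $O(L)$ scales shows that $g$ has $L^4$-growth with probability $1-O(1/L)$.

Growth is stable under small changes of slope. Suppose $f$ has $K$-growth and $|e'|\le2L^2H^{\nu-1}$. Put $K'=(4KL^2)^{1/(\nu-1)}\ge K$. Then

$$\operatorname{gap}_{f+e}(x)\ge|x-x_f^*|^\nu/(2K)\quad\text{for }|x-x_f^*|\ge K'H.$$

The maximizer thus moves by at most $K'H$, and $f+e$ has $8K'$-growth. Let $K_1$ be the value of $8K'$ obtained from $K=L^4$.

**Value of the slope.** Define

$$V(f)=\max(f+\eta x)+\max(f-\eta x)-2\max f\ge0.$$

Let $Q(f)=\min(V(f),\eta H)$ if $f$ has $K_1$-growth, and $Q(f)=0$ otherwise. Put $M=\lceil H^{\nu-1}/\eta\rceil$ and $\delta=H(2L)^{-1/(\nu-1)}\ge\epsilon$.

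With probability at least $c$, the path $g$ is regular, has $L^4$-growth, and has $x_g^*\in[1/4,3/4]$. For such a path, summing second differences and evaluating at $x_g^*\pm\delta$ gives

$$\begin{aligned}\sum_{|j|<M}(M-|j|)V(g+j\eta x)&=\max(g+M\eta x)+\max(g-M\eta x)-2\max g\\&\ge2M\eta\delta-2L\delta^\nu\ge M\eta\delta.\end{aligned}$$

Each $g+j\eta x$ in the sum has $K_1$-growth, by stability. Since $\delta\le H$, it follows that $\sum_{|j|<M}Q(g+j\eta x)\ge\eta\delta$. The shifts have norm at most $CH^{\nu-1}$, so (6) yields

$$\mathbb EQ(g)\ge c\eta\delta/M\gtrsim\eta^2H^{2-\nu}.\tag{12}$$

**Cost of learning the slope.** Let $z=x_{f_{t_0}}^*$, $\psi^\pm(x)=\pm\eta(x-z)$ and $m=|\psi^+|$. The two gaps in Lemma C.1 sum to at least $V(f_t)$. Let $U=Q(f_t)$ if every $g_{st}$ with $t_0\le s<t$ is regular, and $U=0$ otherwise. Let $\mathcal B$ contain all continuous functions.

When $U>0$, equation (4) gives $|(f_s-f_t)'|\le2L^2\eta$ for these $s$. By stability, each $f_s$ has $K$-growth for some $K\lesssim1$, and $|x_{f_s}^*-z|\lesssim H$. Consequently,

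$$J\le L^{C_1}\eta^2\Big(\tau H^2+\sum_{t_0<s<t}\tilde r_s^{2/\nu}\Big),$$

where $C_1$ does not depend on $A$. By (11), $L^{C_1}\eta^2\tau H^2\le2L^{C_1+2-4A}$. Choose $A$ so that this is at most $1/64$. Lemma C.1 and (12) now give

$$\mathbb Er_t+\eta^3H\sum_{t_0<s<t}\mathbb E\tilde r_s^{2/\nu}\gtrsim\eta^2H^{2-\nu}.$$

Sum over $1/\epsilon<t\le T$. Each $s$ appears at most $\tau$ times, and $\eta^3H\tau\lesssim\epsilon^{5q+p-1}$. ∎

*Proof of Theorem 2.* Lemma C.2 gives the first exponent. Both choices

$$(p,q)=\left(\frac16,\frac16\right),\qquad(p,q)=\left(\frac1{5\nu-4},\frac{\nu-1}{5\nu-4}\right)$$

satisfy (11) and $5q+p=1$. Since $\bar m\le\bar r$, Lemma C.3 gives the exponents $(4-\nu)/6$ and $\nu/(5\nu-4)$. ∎

## Appendix D: Proof of Theorem 3

We first show that the two policies rarely make expensive queries. Lemma C.3 then shows that they learn the slope too slowly.

**Lemma D.1.** *The policies in Theorem 3 satisfy $T^{-1}\sum_t\mathbb E\tilde r_t^4\lesssim\epsilon$.*

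*Proof.* Write $s_t(x)=s_t(f_t(x))$. The fresh innovation ensures $\sqrt\epsilon\le s_t(x)\le1$. We claim that for any policy and any $K\lesssim1$,

$$\frac1T\sum_t\mathbb E\big[s_t(x_t)^4\,1\{r_t\le Ks_t(x_t)\}\big]\lesssim\epsilon.\tag{13}$$

Fix a dyadic $w\in[\epsilon^{1/4},1]$. Consider rounds with $w<s_t(x_t)\le2w$ and $r_t\le Ks_t(x_t)$ in a window of length $\lceil w^2/(L^4\epsilon)\rceil$ starting at $t_0$. Except with negligible probability, $\|f_t-f_{t_0}\|_\infty\le w$ throughout the window. These queries then have gap at most $(2K+2)w$ for $f_{t_0}$.

By Lemma A.1, they lie in $\lesssim1$ intervals of length $\ell_w$, again except with negligible probability. On each interval, (3) and (4) put $Z=f_t(x_t)$ within $Cw/L^2$ of a fixed two-dimensional space. Lemma B.1 gives $\lesssim w^{-2}$ such rounds per window. Their frequency is therefore $\lesssim\epsilon/w^4$. Summing over $w$ proves (13), since smaller widths contribute $O(\epsilon)$.

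For TV-GP-UCB, $|f_t-\mu_t|\le\sqrt{\beta_t}\,s_t$ holds on $\mathcal G\cup\{x_t\}$ with probability $1-O(\epsilon)$. If $f_t$ is also regular, then

$$r_t\le2\sqrt{\beta_t}\,s_t(x_t)+L\epsilon\le3\sqrt{\beta_t}\,s_t(x_t),$$

and (13) applies.

For Thompson sampling, the posterior covariance is dominated by the prior covariance. Thus $s_t$ is $C$-Lipschitz. By Anderson's inequality, $f_t-\mu_t$ is $L$-Lipschitz except with negligible probability. A union bound on $\mathcal G$ then gives $|f_t-\mu_t|\le2Ls_t$ everywhere, and the same holds for the posterior sample. Except with negligible probability,

$$r_t\le8LS_t,\qquad S_t=\max\{s_t(x_t),s_t(x_{f_t}^*)\}.$$

Given the history, $x_t$ and $x_{f_t}^*$ are independent and identically distributed. Hence $\mathbb ES_t^4\le2\,\mathbb E[s_t(x_t)^41\{s_t(x_t)=S_t\}]$. Apply (13) with $K=8L$. ∎

*Proof of Theorem 3.* Put $\kappa=(2-\nu)/(3\nu)$, so that $2/\nu=(1-\kappa)+4\kappa$. Hölder's inequality and Lemma D.1 give $\bar m\lesssim\bar r^{1-\kappa}\epsilon^\kappa$.

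Let $a=2q+(2-\nu)p$. Suppose that (11) holds and $5q+p-1\ge-\kappa(1-a)$. Lemma C.3 gives

$$\bar r+\epsilon^{\kappa a}\bar r^{1-\kappa}\gtrsim\epsilon^a,$$

and hence $\bar r\gtrsim\epsilon^a$. We make two choices of $(p,q)$.

First, take $p=(\nu+4)/(18\nu)$ and $q=1/4-p/2$. The condition $q\ge(\nu-1)p$ reduces to $(\nu-2)(\nu+1)\le0$, and the rest of (11) is immediate. Here

$$a=\tfrac12-(\nu-1)p,\qquad5q+p-1=-\kappa/2\ge-\kappa(1-a).$$

Since $p>1/6$ and $p>1/(6\nu-2)$, this $a$ is smaller than both $(4-\nu)/6$ and $\nu/(3\nu-1)$.

Second, take $p=(2\nu-1)/(\nu(8\nu-7))$ and $q=(\nu-1)p$. Then $p<1$, $q<1/2$, and

$$a=\frac{2\nu-1}{8\nu-7},\qquad4q+2p-1=\frac{2-\nu}{\nu(8\nu-7)}>0,\qquad5q+p-1=-\kappa(1-a).$$

This $a$ is smaller than $\nu/(5\nu-4)$ because $(\nu-1)(\nu-2)<0$. The minimum of the two values of $a$ is $\alpha'(\nu)$, which is therefore smaller than $\alpha(\nu)$. ∎

## Appendix E: Proof of Corollary 4

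For the lower bound, simulate $d-1$ of the components. This turns any additive policy into a randomized policy on the interval with no larger regret, and Theorem 2 applies.

For the upper bound, use blocks of $3d$ rounds. At the start of a block, make the decisions of Algorithm 1 for each component using the joint posterior. Give each coordinate its three queries in turn, holding every other coordinate $j$ at $u_t^{(j)}$.

Every functional $Z$ used in the proof of Theorem 1 has coefficients summing to zero. The other components of $f_t$ therefore cancel, and Lemma B.1 applies. Lemma B.2 uses only the path of one component and its confidence event, so it is unchanged. Holding a coordinate at $u_t^{(j)}$ costs $\lesssim w$ per block by (8), which is within each block cost already charged. The proof of Theorem 1 thus bounds the regret of each component, and the total regret is their sum. ∎
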